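\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{problem}[proposition]{Problem}
\newtheorem{example}[proposition]{Example}
\newtheorem{remark}[proposition]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathcal E}
\newcommand{\T}{\mathcal T}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Exact residual orders for the Ritz-Galerkin training of Fredholm networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the worst-case loss of Fredholm networks trained by Tikhonov
regularization with parameter $\eps$ and piecewise constant Ritz-Galerkin
discretization with mesh size $h$. For kernels of Sobolev regularity $m$, its exact order is
$\eps^2+\eps^{1-\beta/m}h^4+h^{2m+2}$, where $\beta=1$ for the worst partitions,
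$\beta=1/2$ for uniform grids, and $\beta=0$ for Chebyshev grids, which are optimal among
tensor grids. The constants depend on $m$ alone, and not on the dimension or the data.
For analytic kernels on Chebyshev grids the last term is exponentially small.
The upper bounds extend to tensor-train minimizers.
\end{abstract}
\maketitle

\section{Introduction}

The training of a shallow neural network is a non-convex problem, but it becomes linear when the
sum over the neurons is replaced by an integral over a parameter domain $Q\subset\R^s$.
Gel\ss, Issagali, and Kornhuber \cite{GIK} call the result a \emph{Fredholm network}. They train it
by Ritz-Galerkin discretization, Tikhonov regularization, and tensor-train methods.
Their main error estimate \cite[Proposition~4.4]{GIK} bounds the loss, for point data and piecewise
constant ansatz functions, by
\begin{equation}\label{eq:old}
C(\eps^2+\eps^{-2}h^2).
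\end{equation}
This is of order $h$ at best. It also presupposes the exact solution of a linear system whose size
is exponential in $s$.

The subject of this paper is the true size of the loss. Under the hypotheses of \cite{GIK}, the sharp
order is $\eps^2+h^2$. Much more holds for smooth kernels, such as the Gaussian and
logistic kernels used there. Our main result, Proposition~\ref{prop:main}, shows that for kernels with
$m$ square integrable derivatives the worst-case loss is bounded above and below by multiples of
\[
\eps^2+\eps^{1-\beta/m}h^4+h^{2m+2},
\]
where $\beta\in\{1,\frac12,0\}$ depends on the type of mesh. Thus piecewise constants achieve
arbitrarily high order. No relation between $\eps$ and $h$ is required, and the constants depend
neither on $s$ nor on the number or position of the data points. For analytic kernels,
$O(\log(1/\delta))$ intervals per direction suffice for a loss $\delta$, whereas \eqref{eq:old}
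calls for order $1/\delta$.

The closest earlier work is the theory of regularized projection methods, see Plato and Vainikko
\cite{PV} and the monograph \cite{EHN}. There the discretization error is measured by
$\|\G(I-P)\|$, with $\G$ the integral operator and $P$ the projection onto the ansatz space.
In our setting this gives $O(\eps^2+h^4)$ however smooth the kernel is, which is the upper
bound in our case $m=1$. Stability conditions that admit ansatz functions of low order go back to
Vainikko and H\"amarik \cite{VH}, and one step of our proof is a sampling inequality in the spirit of
\cite{WR}. High-order approximation by networks with fixed inner parameters is known for random
features \cite{Bach,MY} and, for analytic activations, for quasi-Chebyshev parameter sets
\cite{LMX}. Those results concern point evaluations of the kernel rather than the
Ritz-Galerkin scheme. To our knowledge, the exact joint dependence on $\eps$ and $h$, its
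sensitivity to the mesh, and its independence of the dimension are new.

Section~\ref{sec:setting} fixes the setting. In Section~\ref{sec:res} we characterize the
worst-case loss for general ansatz spaces and then evaluate it for piecewise constants, using
dimension-free inequalities from Appendix~\ref{app}. Section~\ref{sec:TT} replaces the exact
linear solution by a tensor-train minimizer, Section~\ref{sec:sample} passes to discrete networks,
and Section~\ref{sec:concl} lists what remains open.

\section{Fredholm networks and their discretization}\label{sec:setting}

\subsection{Kernel functions, data, and loss functional}
After an affine change of variables and a rescaling of $\eps$, we may take $Q=[0,1]^s$.
The scalar product and norm of $L^2(Q)$ are $(\cdot,\cdot)$ and $\|\cdot\|$.
Let $\mu$ be a probability measure on a compact cube $X\subset\R^d$. This covers point data,
$\mu=\frac1M\sum_j\delta_{x_j}$, as well as function data. For a measurable kernel
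$\psi\colon X\times Q\to\R$ and a target $F\in L^2(X,\mu)$, the Fredholm network, its adjoint, and
the loss are
\[
\G v(x)=(\psi(x,\cdot),v),\qquad \G^*w=\int_X w(x)\psi(x,\cdot)\,d\mu(x),\qquad
J(v)=\|F-\G v\|_\mu^2 .
\]
Let $H\subset L^2(Q)$ be a separable Hilbert space with $\|v\|\le\|v\|_H$ and $\|1\|_H=1$. We assume
\begin{equation}\label{eq:ass}
\int_X\|\psi(x,\cdot)\|_H^2\,d\mu(x)\le1,\qquad F=\G u,\quad u=\G^*w,\quad\|w\|_\mu\le1 .
\end{equation}
Bounds other than $1$ are handled by scaling. The first condition implies
$\|\G^*y\|_H\le\|y\|_\mu$. The smoothness condition $u=\G^*\G z$ of \cite{GIK} is the special case
$w=\G z$.

\begin{example}
The Sobolev space $H^m=H^m(Q)$ carries the norm
\[
\|v\|_m^2=\sum_{j=0}^m|v|_j^2,\qquad
|v|_j^2=\sum_{k_1,\dots,k_j=1}^s\|\partial_{k_1}\cdots\partial_{k_j}v\|^2 .
\]
A ridge kernel $\psi(x,\eta)=\sigma(x\cdot\eta)$ satisfies
$|\psi(x,\cdot)|_j\le|x|^j\sup|\sigma^{(j)}|$ in every dimension, with $|x|$ the Euclidean norm.
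\end{example}

\begin{example}
Let $\hat v_\alpha$ be the coefficients of $v$ in the orthonormal tensor Legendre basis, and
$|\alpha|=\alpha_1+\dots+\alpha_s$. For $\tau>0$ define $\A_\tau$ by
$\|v\|_{\A_\tau}^2=\sum_\alpha e^{2\tau|\alpha|}\hat v_\alpha^2$.
Gaussian and logistic kernels are holomorphic and bounded in a complex neighbourhood of $Q$,
uniformly in $x\in X$. Hence they are bounded in $\A_\tau$ for some $\tau>0$.
\end{example}

Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$, $\asymp$ depend only on $m$ or $\tau$.

\subsection{Ritz-Galerkin discretization and Tikhonov regularization}
Let $L\subset L^2(Q)$ be a closed subspace containing the constants. Let $P$ be the orthogonal
projection onto $L$, and $E=I-P$.

\begin{problem}\label{prob:tik}
For $\eps>0$, find the minimizer $u_{\eps,L}\in L$ of $J_\eps(v)=J(v)+\eps\|v\|^2$.
\end{problem}

With $K=\G P\G^*$ and the residual $\rho_\eps=F-\G u_{\eps,L}$, the normal equation gives
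\begin{equation}\label{eq:rho}
\eps\,u_{\eps,L}=P\G^*\rho_\eps,\qquad \rho_\eps=\eps(\eps+K)^{-1}F .
\end{equation}
The \emph{worst-case loss} $W(H,L,\eps)$ is the supremum of $J(u_{\eps,L})=\|\rho_\eps\|_\mu^2$
over all $\mu,\psi,F$ satisfying \eqref{eq:ass}.

\begin{example}\label{ex:grids}
Let $h=1/n$ with an integer $n\ge1$. We consider piecewise constant functions on the following meshes.
A \emph{partition of width $h$} consists of finitely many axis-parallel boxes with edges of length at
most $h$. The \emph{uniform grid} and the \emph{Chebyshev grid} are the tensor grids with nodes
$\chi(ih)$, $i=0,\dots,n$, in each direction, where $\chi(y)=y$ and $\chi(y)=\sin^2(\pi y/2)$,
respectively. The corresponding weights $\gamma=\chi'\circ\chi^{-1}$ are $\gamma=1$ and
$\gamma(\eta)=\pi\sqrt{\eta(1-\eta)}$.
\end{example}

The Poincar\'e constant of a box is its longest edge divided by $\pi$. In all three cases, therefore,
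\begin{equation}\label{eq:poinc}
\|Ev\|\le h|v|_1 .
\end{equation}
In \cite{GIK}, $h$ is the diameter of the cubes, which is $\sqrt s$ times their edge length.

\section{Residual error estimates}\label{sec:res}

\subsection{Characterization of the worst-case loss}
From now on $0<\eps\le1$. The loss is governed by a quantity that involves neither kernel nor data,
\[
\omega=\omega(H,L,\eps)=\sup\bigl\{|(Ev,\phi)|:\ \|v\|_H\le1,\ \|\phi\|_H\le1,\
\|P\phi\|\le\sqrt\eps\bigr\}.
\]
We call the pairs $v,\phi$ in this supremum \emph{admissible}.

\begin{proposition}\label{prop:char}
There is an absolute constant $c>0$ such that
\[
c\,(\eps+\omega)^2\le W(H,L,\eps)\le(\eps+\omega)^2 .
\]
The lower bound is realized by two data points and a solution $u=\G^*\G z$ with $\|z\|\le1$.
If $\omega>0$, this example also has $N(\G^*)=\{0\}$.
\end{proposition}

\begin{proof}
Put $R=\eps(\eps+K)^{-1}$, so that $\|R\|\le1$ and $\|RK\|\le\eps$. Since $F=Kw+\G Eu$,
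\begin{equation}\label{eq:split}
\rho_\eps=RKw+R\G Eu .
\end{equation}
For $\|y\|_\mu\le1$, the function $\phi=\G^*Ry$ satisfies $\|\phi\|_H\le1$ and
$\|P\phi\|^2=(KRy,Ry)_\mu\le\eps$. As $\|u\|_H\le1$, we get
$|(R\G Eu,y)_\mu|=|(Eu,\phi)|\le\omega$. This is the upper bound.

Conversely, take an admissible pair with $\omega_0=(Ev,\phi)\ge\omega/2$ and set
\[
a=\frac{2+v}6,\qquad b=\frac{\phi-\lambda}8,\qquad\lambda=\frac{(P\phi,a)}{(1,a)} .
\]
Then $\|a\|_H\le\frac12$ and $(1,a)\ge\frac16$, so $|\lambda|\le3\sqrt\eps$. It follows that
\[
\|b\|_H\le\tfrac12,\quad\|Pb\|^2\le\eps,\quad(Pa,Pb)=0,\quad(a,b)=\frac{\omega_0}{48},\quad
\nu:=\|Pa\|^2\in[\tfrac1{36},\tfrac14].
\]
Take two points of mass $\frac12$ with $\psi(x_1,\cdot)=a+b$ and $\psi(x_2,\cdot)=a-b$.
The map $y\mapsto\frac12(y_1+y_2,y_1-y_2)$ identifies $L^2(X,\mu)$ isometrically with Euclidean
$\R^2$. In these coordinates $\G f=((f,a),(f,b))$ and $K=\operatorname{diag}(\nu,\|Pb\|^2)$.
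For $z=Pa$ we obtain $w=\G z=(\nu,0)$ and $u=\nu a$. Thus \eqref{eq:ass} holds and
\[
\rho_\eps=\nu\left(\frac{\eps\|a\|^2}{\eps+\nu},\ \frac{\eps}{\eps+\|Pb\|^2}\,\frac{\omega_0}{48}\right).
\]
The two components are bounded below by absolute multiples of $\eps$ and $\omega$.
If $\omega>0$, then $b\ne0$ and $(Pa,b)=0\neq(Pa,a)$. So $a,b$ are linearly independent,
which means $N(\G^*)=\{0\}$.
\end{proof}

\begin{remark}
The hypotheses of \cite[Proposition~4.4]{GIK} correspond to $H=L^2(Q)$, $u=\G^*\G z$ with
$\|z\|\le1$, $N(\G^*)=\{0\}$, and $u_\eps\in H^1$, where $u_\eps$ minimizes $J_\eps$ over $L^2(Q)$.
Then $\|u-u_\eps\|\le\eps$, and \eqref{eq:split} and \eqref{eq:poinc} improve \eqref{eq:old} to
\[
J(u_{\eps,L})\le(\eps+\|Eu\|)^2\le(2\eps+h|u_\eps|_1)^2 .
\]
This order is sharp. On the uniform grid, apply the construction above to $v=\eta_1$ and
$\phi=-\sin(2\pi n\eta_1)$. It gives $\omega_0=h/(2\pi)$ and $J(u_{\eps,L})\gtrsim\eps^2+h^2$.
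The Gram matrix $\G\G^*$ of $a,b$ is uniformly invertible with off-diagonal entries $O(h)$, so
$u_\eps=\G^*(w-\eps(\eps+\G\G^*)^{-1}w)=O(1)a+O(h)b$ stays bounded in $H^1$.
Any higher order therefore needs a further hypothesis, such as regularity of the kernel.
\end{remark}

\subsection{Kernels of finite smoothness}

\begin{proposition}[Main result]\label{prop:main}
Let $m,s,n\ge1$ be integers, $h=1/n$, and $0<\eps\le1$. Write $W=W(H^m,L,\eps)$ and
\[
\E_\beta=\eps^2+\eps^{1-\beta/m}h^4+h^{2m+2}.
\]
With constants depending only on $m$, the following holds.
\begin{enumerate}
\item[a)] $W\lesssim\E_1$ for every partition of width $h$. For all $\eps$ and $h$ there is
a partition of width $h$ into cubes with $W\gtrsim\E_1$.
\item[b)] $W\asymp\E_{1/2}$ for the uniform grid.
\item[c)] $W\asymp\E_0$ for the Chebyshev grid, and $W\gtrsim\E_0$ for every tensor grid with $n$
intervals per direction.
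\end{enumerate}
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:char} it suffices to estimate $\omega$. Put $t_0=\eps^{-1/(2m)}$ and
$t=\min\{t_0,n\}\ge1$.

\emph{Upper bounds.} Let $v,\phi$ be admissible. By \eqref{eq:poinc} and
Proposition~\ref{prop:interp},
\[
\|\phi\|\le\|P\phi\|+h|\phi|_1\le\sqrt\eps+C_mh\|\phi\|^{1-1/m}.
\]
Hence $\|\phi\|\lesssim\max\{\sqrt\eps,h^m\}=t^{-m}$. A second application of
Proposition~\ref{prop:interp} gives $|\phi|_j\lesssim t^{j-m}$ for $0\le j\le m$. We deduce
\begin{equation}\label{eq:om}
\omega\lesssim h^2t^{\beta-m}+h^{m+1}\lesssim h^2\eps^{(1-\beta/m)/2}+h^{m+1}
\end{equation}
in the following cases. For $\beta=1$ and all meshes of Example~\ref{ex:grids}, use
$|(Ev,\phi)|=|(Ev,E\phi)|\le h^2|v|_1|\phi|_1$. For $\beta=\frac12$ and $m\ge2$ on both grids, and for
$\beta=0$ and $m\ge3$ on the Chebyshev grid, use Proposition~\ref{prop:tensor}.
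The remaining cases reduce to these. For $m=1$ we have $\E_1\le2\E_0$. For $m=2$, Young's inequality
gives $\eps^{3/4}h^4\le\eps^2+h^{32/5}$, so $\E_{1/2}\le2\E_0$.

\emph{Lower bounds.} We take $v=\eta_1$ and functions $\phi$ of $\eta_1$ alone with
$\|\phi\|_m\lesssim1$ and $\|P\phi\|\le\sqrt\eps$. Such pairs are admissible after division by a
constant. On the meshes used below, $P$ acts on them as the projection for a partition of $[0,1]$
into intervals $[\xi_i,\xi_{i+1}]$ of lengths $\ell_i$. Integration by parts gives
\begin{equation}\label{eq:bubble}
(E\eta_1,\phi)=\int_0^1\Gamma\phi'\,d\eta,\qquad
\Gamma(\eta)=\tfrac12(\eta-\xi_i)(\xi_{i+1}-\eta)\ \text{ on }[\xi_i,\xi_{i+1}].
\end{equation}
On the $i$-th interval, $\Gamma$ has mean $\ell_i^2/12$ and maximum $\ell_i^2/8$.

Consider any tensor grid with $n$ intervals per direction. The choice $\phi=\sqrt\eps\,\eta_1$ and
Jensen's inequality give
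\begin{equation}\label{eq:lin}
\omega\gtrsim\sqrt\eps\sum_i\ell_i^3\ge\sqrt\eps\,h^2 .
\end{equation}
Next fix $\theta\in C_c^\infty(0,1)$ with $\int\theta=0$ and $\int y\theta(y)\,dy=1$, and let
$\phi=\ell_i^m\theta((\eta_1-\xi_i)/\ell_i)$ on the $i$-th interval. Then $P\phi=0$ and
$(E\eta_1,\phi)=\sum_i\ell_i^{m+2}\ge h^{m+1}$. This proves c).

If $t_0>n$, then $\E_1\lesssim\eps^2+h^{2m+2}$, and the lower bounds in a) and b) follow from c)
applied to the uniform grid. So let $t=t_0\le n$.

For b), take $\phi=t^{1/2-m}e^{-t\eta_1}$, which satisfies $|\phi|_j\le t^{j-m}$. On each interval
$|\phi'|$ varies by a factor of at most $e$. Hence \eqref{eq:bubble} yields
\[
|(E\eta_1,\phi)|\ge\frac{h^2}{12e}\int_0^1|\phi'|\,d\eta\gtrsim h^2t^{1/2-m}=h^2\eps^{1/2-1/(4m)} .
\]
Together with c), this proves b).

For a), let $q=\lceil t\rceil\le n$, $\phi=-q^{-m}\cos(\pi q\eta_1)$, and
$\ell=1/(q\lceil n/q\rceil)\in[h/2,h]$. Cut $Q$ along $\eta_1$ into $q$ slabs of thickness $1/q$.
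Tile the slabs where $\phi'\ge0$ by cubes of edge $\ell$, and the others by cubes of edge $\ell/2$.
On an interval of the first kind $\phi'$ is concave. So its symmetrization about the midpoint
decreases away from the midpoint, as does $\Gamma$, and Chebyshev's integral inequality gives
$\int\Gamma\phi'\ge\frac{\ell^2}{12}\int\phi'$. On the other intervals $\Gamma\le\ell^2/32$.
Each slab has $\int|\phi'|=2q^{-m}$, and at least half of the slabs are of the first kind. Therefore
\[
(E\eta_1,\phi)\ge\bigl(\tfrac1{12}-\tfrac1{32}\bigr)\ell^2q^{1-m}\gtrsim h^2t^{1-m}
=h^2\eps^{(1-1/m)/2}\ge h^{m+1}.\qedhere
\]
\end{proof}

\begin{remark}
For $\eps\le h^{2m}$, all three orders equal $h^{2m+2}$. For larger $\eps$ the mesh matters.
For instance, $\eps=h^4$ and $m\ge3$ give $\E_\beta\asymp h^{8-4\beta/m}$.
By Proposition~\ref{prop:char}, the orders do not change if one admits only point data with
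$N(\G^*)=\{0\}$ and $u=\G^*\G z$, $\|z\|\le1$, as in \cite{GIK}.
\end{remark}

\subsection{Analytic kernels}

\begin{proposition}\label{prop:ana}
For the Chebyshev grid, with constants depending only on $\tau$,
\[
\eps^2+\eps h^4+e^{-4\tau/h}\ \lesssim\ W(\A_\tau,L,\eps)\ \lesssim\ \eps^2+\eps h^4+e^{-\tau/(5h)} .
\]
The lower bound holds for every tensor grid with $n$ intervals per direction.
\end{proposition}

\begin{proof}
Let $v,\phi$ be admissible and let $p$ be the part of the Legendre series of $\phi$ with
$|\alpha|\le n/10$. Then $\|\phi-p\|\le e^{-\tau n/10}$, and Proposition~\ref{prop:poly} gives
\[
|(Ev,\phi)|\lesssim h^2\|Pp\|+\|\phi-p\|\lesssim h^2\sqrt\eps+e^{-\tau n/10}.
\]
For the lower bound, \eqref{eq:lin} remains valid because $\|\eta_1\|_{\A_\tau}\lesssim1$.
Moreover, by counting dimensions, there is a polynomial $\phi(\eta_1)$ of degree at most $n$ with
$P\phi=0$ and $\|\phi\|_{\A_\tau}=1$. With $v=\phi$ we get $\omega\ge\|\phi\|^2\ge e^{-2\tau n}$.
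Now apply Proposition~\ref{prop:char}.
\end{proof}

The kernels in the lower bounds so far depend on $\eps$ and $h$. However, the mixed term
$\eps h^4$ already occurs for one fixed standard kernel.

\begin{proposition}\label{prop:gauss}
Let $s=d$ and $\psi(x,\eta)=\exp(-|x-\eta|^2/(2\kappa^2))$, with the uniform or the Chebyshev grid.
For all sufficiently small $\eps$ and $h$ there are two data points such that $u=\G^*\G1$ and
$F=\G u$ give $J(u_{\eps,L})\gtrsim\eps^2+\eps h^4$. Here constants and thresholds depend on
$\kappa$, $s$, and $X$.
\end{proposition}

\begin{proof}
Taylor expansion on each cell shows that, as $h\to0$,
\[
h^{-2}(Ef,g)\to D(f,g):=\frac1{12}\sum_k\int_Q\gamma(\eta_k)^2\,\partial_kf\,\partial_kg\,d\eta,
\]
uniformly for $f,g$ in bounded subsets of $C^2(Q)$. Write $\psi_x=\psi(x,\cdot)$. The quotient
$D(\psi_x,\psi_x)/\|\psi_x\|^2$ equals $\sum_k\mathsf r(x_k)$, with the real analytic function
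\[
\mathsf r(\xi)=\frac{\int_0^1\gamma(\eta)^2(\xi-\eta)^2e^{-(\xi-\eta)^2/\kappa^2}d\eta}
{12\kappa^4\int_0^1e^{-(\xi-\eta)^2/\kappa^2}d\eta}.
\]
Since $\gamma^2\ge\eta(1-\eta)$, the substitution $\eta=y/|\xi|$ shows
$\mathsf r(\xi)\gtrsim|\xi|$ as $\xi\to-\infty$. So $\mathsf r$ is not constant, and we can fix an
interior point $x$ of $X$ with $\mathsf r'(x_1)\ne0$.

Let $\delta=\sqrt\eps$, take the data points $x^\pm=x\pm(\delta,0,\dots,0)$, and write
$\psi_{x^\pm}=a\pm\delta b$. As $\eps\to0$, we have $a\to\psi_x$ and $b\to\partial_{x_1}\psi_x$ in
$C^2(Q)$. In the coordinates of the proof of Proposition~\ref{prop:char},
$\G f=((f,a),\delta(f,b))$ and $u=(1,a)a+\eps(1,b)b$.
Put $\lambda=(Pa,b)/\|Pa\|^2$ and $y=(-\delta\lambda,1)$. Then $\G^*y=\delta(b-\lambda a)$ is
orthogonal to $Pa$, so $Ky=O(\eps)$. By \eqref{eq:rho},
\[
|(F,y)_\mu|=\eps^{-1}|(\rho_\eps,(\eps+K)y)_\mu|\lesssim\|\rho_\eps\|_\mu .
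\]
On the other hand, $(F,y)_\mu=(u,\G^*y)=\delta(1,a)(Ea,b-\lambda a)+O(\delta^3)$. As
$\eps,h\to0$, the quotient rule gives
$h^{-2}(Ea,b-\lambda a)\to\frac12\|\psi_x\|^2\mathsf r'(x_1)\neq0$.
Thus $\sqrt\eps\,h^2\lesssim\|\rho_\eps\|_\mu+\eps^{3/2}$. Finally,
$\|\rho_\eps\|_\mu\ge\eps\|F\|_\mu/(\eps+\|K\|)\gtrsim\eps$, and the claim follows.
\end{proof}

\section{Algebraic solution by tensor trains}\label{sec:TT}

Let $L$ belong to a tensor grid. Let $\T_r\subset L$ consist of the functions whose coefficient
tensor has tensor-train ranks at most $r$, see \cite{Ose}. This set is closed and invariant under
scalar multiples, and $\T_r+\T_{r'}\subset\T_{r+r'}$. We assume that for each $x\in X$
\begin{equation}\label{eq:fact}
\psi(x,\cdot)=\sum_lc_lg_l,\qquad\sum_l|c_l|\le B,\qquad\|g_l\|\le1,
\end{equation}
where the $g_l$ are functional tensor trains with ranks at most $r_0$. Both $c_l$ and $g_l$ may
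depend on $x$.

\begin{example}
The Gaussian kernel satisfies \eqref{eq:fact} with $B=r_0=1$. A ridge kernel with locally Lipschitz
$\sigma$ satisfies it with $r_0=2$. Indeed, on the range of its argument $\sigma$ agrees with a
periodic Lipschitz function. The Fourier series of this function converges absolutely, and the cosine
of an affine function has ranks at most two. Here $B$ depends on $\sigma$ and on that range.
\end{example}

Limiting the ranks turns out to cost no more than a small increase of $\eps$. The proof adapts the
analysis of the orthogonal greedy algorithm by DeVore and Temlyakov \cite{DT}. A similar relation
between rank and regularization is known for Nystr\"om methods \cite{RCR}.

\begin{proposition}\label{prop:TT}
Assume \eqref{eq:fact}. Let $r\ge1$ be an integer, let $\tilde u$ minimize $J_\eps$ over
$\T_{2rr_0}$, and put $\eps'=\eps+B^2/r$. Then, for every $F\in L^2(X,\mu)$,
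\[
J(\tilde u)\le9\,J(u_{\eps',L}).
\]
If $r\ge B^2/\eps$, then $J(\tilde u)\le36\,J(u_{\eps,L})$, so the upper bounds of
Section~\ref{sec:res} hold for $\tilde u$ up to this factor.
\end{proposition}

\begin{proof}
Let $[v]^2=\|\G v\|_\mu^2+\eps\|v\|^2$. Then $J_\eps(v)=J_\eps(u_{\eps,L})+[v-u_{\eps,L}]^2$ for
$v\in L$. By \eqref{eq:rho}, $u':=u_{\eps',L}=P\G^*w'$ with $w'=\rho_{\eps'}/\eps'$, and we may
assume $w'\ne0$. Subtracting the two normal equations and testing with $f=u_{\eps,L}-u'$ gives
\[
[f]^2=(\eps'-\eps)(u',f)=(\eps'-\eps)(w',\G f)_\mu\le\|\rho_{\eps'}\|_\mu[f].
\]

Let $e_0=u'$. Given $e_k$, choose $f_k$ in the unit ball of $\T_{r_0}$ maximizing $(e_k,f_k)$, and
let $u'-e_{k+1}$ be the orthogonal projection of $u'$ onto the span of $f_0,\dots,f_k$.
Since $P$ increases neither norms nor ranks, \eqref{eq:fact} gives $|\G e_k(x)|\le B(e_k,f_k)$. Hence
\[
\|e_{k+1}\|^2\le\|e_k\|^2-B^{-2}\|\G e_k\|_\mu^2,\qquad
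\|e_k\|^2=(e_k,u')\le\|\G e_k\|_\mu\|w'\|_\mu .
\]
So $a_k=\|e_k\|^2/(B\|w'\|_\mu)^2$ satisfies $0\le a_{k+1}\le a_k-a_k^2$, which implies $a_r\le1/r$.
Summing the first inequality over $r\le k<2r$, we find such a $k$ with
$\|\G e_k\|_\mu^2\le B^2\|e_r\|^2/r$. For this $k$,
\[
[e_k]^2\le(B^4r^{-2}+\eps B^2r^{-1})\|w'\|_\mu^2\le\|\rho_{\eps'}\|_\mu^2 .
\]
As $u'-e_k\in\T_{2rr_0}$, minimality of $\tilde u$ yields
\begin{equation}\label{eq:energy}
[\tilde u-u_{\eps,L}]\le[f]+[e_k]\le2\|\rho_{\eps'}\|_\mu .
\end{equation}
Both claims follow, because
$\|\rho_\eps\|_\mu\le\|\rho_{\eps'}\|_\mu\le(\eps'/\eps)\|\rho_\eps\|_\mu$ by \eqref{eq:rho}.
\end{proof}

\section{Sampling of discrete neural networks}\label{sec:sample}

Draw $\eta^1,\dots,\eta^N$ independently and uniformly from $Q$. Let $\mathcal J_N=\|F-F_N\|_\mu^2$
be the loss of the network $F_N=\frac1N\sum_i\psi(\cdot,\eta^i)\tilde u(\eta^i)$.

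\begin{proposition}
Assume \eqref{eq:ass}, \eqref{eq:fact}, and $|\psi|\le1$. Let $\tilde u$ be as in
Proposition~\ref{prop:TT} with $r\ge B^2/\eps$. Then
\[
\mathbb E\,\mathcal J_N\le36(\eps+\omega)^2+25\bigl(1+\omega/\sqrt\eps\bigr)^2N^{-1}.
\]
In particular, $\mathbb E\,\mathcal J_N\lesssim h^{2m+2}+N^{-1}$ for $H=H^m$ and $\eps=h^{2m}$ on
either grid. For $H=\A_\tau$ and $\eps=e^{-\tau/(5h)}$ on the Chebyshev grid,
$\mathbb E\,\mathcal J_N\lesssim e^{-\tau/(5h)}+N^{-1}$.
\end{proposition}

\begin{proof}
The bias-variance decomposition gives $\mathbb E\,\mathcal J_N\le J(\tilde u)+\|\tilde u\|^2/N$, so it
remains to bound $\|\tilde u\|$. Let $Y=J_\eps(u_{\eps,L})^{1/2}$ and $\phi=\G^*\rho_\eps$.
By \eqref{eq:rho}, $\|\phi\|_H\le Y$, $\|P\phi\|\le\sqrt\eps\,Y$, and
\[
Y^2=(\rho_\eps,F)_\mu=(P\phi,u)+(\phi,Eu)\le(\sqrt\eps+\omega)Y .
\]
Thus $\|u_{\eps,L}\|\le1+\omega/\sqrt\eps$. By \eqref{eq:energy},
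$\sqrt\eps\,\|\tilde u-u_{\eps,L}\|\le4(\eps+\omega)$, whence
$\|\tilde u\|\le5(1+\omega/\sqrt\eps)$. In the two special cases $\omega\lesssim h^{m+1}\le\sqrt\eps$
and $\omega\lesssim\sqrt\eps$, respectively, by \eqref{eq:om} and the proof of
Proposition~\ref{prop:ana}.
\end{proof}

The corresponding estimate in \cite[Section~6]{GIK} is $O(\eps^2+\eps^{-2}h^2+N^{-1/2})$ and assumes
the exact linear solution.

\section{Conclusion and outlook}\label{sec:concl}

For kernels in $H^m$, the worst-case loss of piecewise constant Fredholm training is now determined
for all $\eps\le1$, $h=1/n$, and $s$, up to factors depending on $m$. It is limited by the smoothness of the
kernel rather than by the order of the ansatz functions. Chebyshev grids attain the best order
among tensor grids without changing the size or format of the algebraic problem.

Several questions are left open. The constant in the exponent of Proposition~\ref{prop:ana} is
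not determined. Proposition~\ref{prop:TT} concerns global minimizers: we do not prove that
alternating schemes find them, or that the rank bound is optimal. Finally, all estimates refer to the
training measure $\mu$, and generalization to unseen data needs a separate analysis.

\appendix
\section{Dimension-free inequalities}\label{app}

\subsection{Interpolation}

\begin{proposition}\label{prop:interp}
For $v\in H^m$ and $0\le j\le m$, we have $\|v\|_j\lesssim\|v\|^{1-j/m}\|v\|_m^{j/m}$.
\end{proposition}

\begin{proof}
Let $\Lambda\ge0$ be the self-adjoint operator in $L^2(0,1)$ with domain $H^2(0,1)$ and
$\|\Lambda f\|^2=\|f'\|^2+\|f''\|^2$. It has compact resolvent, and its null space consists of the
constants. The domain of $\Lambda^{1/2}$ is $[L^2,H^2]_{1/2}=H^1(0,1)$ with equivalent norms
\cite[Chapter~1]{LM}. Factoring out the constants, we get $\|\Lambda^{1/2}f\|\asymp\|f'\|$ with
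absolute constants. Let $\Lambda_k$ act in the variable $\eta_k$, and put $T=\sum_k\Lambda_k$.
Expanding in the tensor eigenbasis, we find $|v|_1^2\lesssim(Tv,v)\le\|v\|\,\|Tv\|$ and
\[
\|Tv\|^2=\sum_k\|\Lambda_kv\|^2+\sum_{k\ne l}\|\Lambda_k^{1/2}\Lambda_l^{1/2}v\|^2\lesssim\|v\|_2^2 .
\]
Apply this to all derivatives of order $i-1$ and sum by the Cauchy-Schwarz inequality. This gives
$\|v\|_i^2\lesssim\|v\|_{i-1}\|v\|_{i+1}$ for $1\le i<m$. So for $v\neq0$ the sequence
$\log\|v\|_i+Ci^2$ is convex for a suitable absolute $C$, which implies the claim.
\end{proof}

\subsection{An Euler-Maclaurin expansion}
For the rest of the appendix, the grid is uniform or Chebyshev.

\begin{proposition}\label{prop:EM}
Let $s=1$, $f\in H^2$, and $g\in H^m$ with $m\ge1$. With an absolute constant $C$,
\[
|(Ef,g)|\le C\Bigl(h^2(\|f'\|+\|f''\|)\sum_{j=0}^{m-1}h^j\|\gamma^jg^{(j)}\|
+h^{m+1}\|f'\|\,\|\gamma^mg^{(m)}\|+Z\Bigr),
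\]
where $Z=h^2\|f'\|_\infty\sum_{j=0}^{m-1}h^j\|g^{(j)}\|_\infty$ for the uniform grid and $Z=0$ for
the Chebyshev grid.
\end{proposition}

\begin{proof}
Let $\mathsf b_j$ be the $1$-periodic functions of mean zero with $\mathsf b_1(y)=y-\frac12$ on
$(0,1)$ and $\mathsf b_{j+1}'=\mathsf b_j$. These are the scaled Bernoulli functions, and
$|\mathsf b_j|\le4(2\pi)^{-j}$. On a cell $\Delta$ with midpoint $c$, Taylor's formula gives
\[
|Ef(\eta)-(\eta-c)f'(\eta)|\le|\Delta|\int_\Delta|f''|,\qquad
\eta-c=h\chi'(y)\mathsf b_1(y/h)+O(h^2)\quad\text{for }\eta=\chi(y).
\]
Since $|\Delta|\le\pi h/2$, it follows that $(Ef,g)=I_0+O(h^2(\|f'\|+\|f''\|)\|g\|)$, where
\[
I_j=h^{j+1}\int_0^1\mathsf b_{j+1}(y/h)\,\chi'(y)^{j+2}\,(f'g^{(j)})(\chi(y))\,dy .
\]
For $j<m$, integration by parts in $y$ and $d\eta=\chi'\,dy$ yield
\[
I_j+I_{j+1}=h^{j+2}\mathsf b_{j+2}(0)\bigl[\gamma^{j+2}f'g^{(j)}\bigr]_0^1
-h^{j+2}\int_0^1\mathsf b_{j+2}(y/h)\bigl((j+2)\chi''(y)f'+\gamma^2f''\bigr)\gamma^jg^{(j)}\,d\eta .
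\]
The functions $\gamma$, $\chi''$, and $(j+2)\mathsf b_{j+2}$ are bounded by absolute constants.
The boundary term vanishes for the Chebyshev grid, because $\gamma(0)=\gamma(1)=0$.
Finally, $|I_m|\le Ch^{m+1}\|f'\|\,\|\gamma^mg^{(m)}\|$. Summing with alternating signs proves the claim.
\end{proof}

\subsection{Tensorization}
A direct sum over the coordinates would lose a factor $\sqrt s$. We avoid this by the ANOVA
decomposition, see \cite{ES}. Let $M_k$ denote averaging over $\eta_k$, and put
$v_S=\prod_{k\in S}(I-M_k)\prod_{k\notin S}M_kv$ for $S\subset\{1,\dots,s\}$.
A derivative $\partial_{k_1}\cdots\partial_{k_j}v_S$ vanishes unless all $k_i$ lie in $S$, and it has
mean zero in each remaining variable of $S$. So these derivatives are orthogonal for different $S$.
The one-dimensional Poincar\'e inequality in the remaining variables gives
$(|S|-j)|v_S|_j^2\le|v_S|_{j+1}^2$. Therefore
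\begin{equation}\label{eq:anova}
|v|_j^2=\sum_S|v_S|_j^2,\qquad|S|\,\|v_S\|_j^2\le(j+1)\|v_S\|_{j+1}^2 .
\end{equation}
Write $P=P_1\cdots P_s$ with the one-dimensional projections $P_k$. They commute with all $M_l$, so
\begin{equation}\label{eq:tele}
(Ev,\phi)=\sum_{S\neq\emptyset}(Ev_S,\phi_S),\qquad
(Ev_S,\phi_S)=\sum_{k\in S}\bigl((I-P_k)P_1\cdots P_{k-1}v_S,\phi_S\bigr).
\end{equation}
Note that $P_1\cdots P_{k-1}$ is a contraction that commutes with $\partial_k$.

\begin{proposition}\label{prop:tensor}
Let $m\ge2$, $1\le t\le n$, and $\Phi(\phi)^2=\sum_{j=0}^mt^{-2j}|\phi|_j^2$. For $v,\phi\in H^m$,
\[
|(Ev,\phi)|\lesssim\|v\|_m\bigl(h^2t^\beta\Phi(\phi)+h^{m+1}|\phi|_m\bigr)
\]
holds with $\beta=\frac12$ on both grids. If $m\ge3$, it holds with $\beta=0$ on the Chebyshev grid.
\end{proposition}

\begin{proof}
By \eqref{eq:anova}, \eqref{eq:tele}, and the Cauchy-Schwarz inequality, we may assume $v=v_S$ and
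$\phi=\phi_S$ with $S\ne\emptyset$. Apply Proposition~\ref{prop:EM} in the variable $\eta_k$ to
$f=P_1\cdots P_{k-1}v$ and $g=\phi$. Integrate over the other variables and sum over $k\in S$.
Since $h\le1/t$, the Cauchy-Schwarz inequality gives
\begin{equation}\label{eq:S}
|(Ev,\phi)|\lesssim h^2|S|^{1/2}\|v\|_2\,\Phi(\phi)+h^{m+1}|v|_1|\phi|_m+Z_S,
\end{equation}
where $Z_S$ collects the terms $Z$. On the Chebyshev grid $Z_S=0$, and
$|S|^{1/2}\|v\|_2\lesssim\|v\|_3$ by \eqref{eq:anova}. This proves the case $\beta=0$.

Now let $\beta=\frac12$. If $|S|>t$, then \eqref{eq:poinc} and \eqref{eq:anova} give
\[
|(Ev,\phi)|\le h^2|v|_1|\phi|_1\lesssim h^2|S|^{-1/2}\|v\|_2\,t\,\Phi(\phi)
\le h^2t^{1/2}\|v\|_2\Phi(\phi).
\]
If $|S|\le t$, only $Z_S$ in \eqref{eq:S} remains to be estimated. On $(0,1)$ we have
$\|\theta\|_\infty^2\le2\lambda\|\theta\|^2+\lambda^{-1}\|\theta'\|^2$ for all $\lambda\ge1$.
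Use this with $\lambda=|S|^{1/2}$ for $f'$, and with $\lambda=t|S|^{-1/2}$ for $g^{(j)}$, $j<m$.
With $\int$ denoting integration over the other variables, and by \eqref{eq:anova},
\begin{align*}
\sum_{k\in S}\int\|f'\|_\infty^2&\lesssim|S|^{1/2}|v|_1^2+|S|^{-1/2}|v|_2^2
\lesssim|S|^{-1/2}\|v\|_2^2,\\
\sum_{k\in S}\int\|g^{(j)}\|_\infty^2&\lesssim t|S|^{1/2}|\phi|_j^2+t^{-1}|S|^{1/2}|\phi|_{j+1}^2
\le|S|^{1/2}t^{2j+1}\Phi(\phi)^2 .
\end{align*}
The powers of $|S|$ cancel in the product, so $Z_S\lesssim h^2t^{1/2}\|v\|_2\Phi(\phi)$.
\end{proof}

\subsection{Polynomials on the Chebyshev grid}

\begin{proposition}\label{prop:poly}
On the Chebyshev grid, every polynomial $p$ of total degree at most $n/10$ and every $v\in\A_\tau$
satisfy $|(Ev,p)|\lesssim h^2\|v\|_{\A_\tau}\|Pp\|$.
\end{proposition}

\begin{proof}
For a univariate polynomial $g$ and $j\ge1$, the orthogonality of the associated Legendre functions
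gives
\begin{equation}\label{eq:leg}
\|\gamma^jg^{(j)}\|^2=\pi^{2j}\sum_{l\ge j}\frac{(l+j)!}{(l-j)!}\,\hat g_l^2
\le\sum_l(2\pi^2l^2)^j\hat g_l^2 .
\end{equation}
Hence $h^j\|\gamma^jg^{(j)}\|\le2^{-j}\|g\|$ if $g$ has degree at most $n/10$.
Apply Proposition~\ref{prop:EM} with $m>n$ in \eqref{eq:tele}, and use \eqref{eq:anova}. With
absolute constants,
\[
|(Ev,p)|\lesssim h^2\sum_S|S|^{1/2}\|v_S\|_2\|p_S\|\lesssim h^2\|v\|_3\|p\| .
\]
It remains to show $\|v\|_3\lesssim\|v\|_{\A_\tau}$ and $\|p\|\le2\|Pp\|$.

The first three derivatives of the Legendre polynomials grow polynomially with the degree. So in one
variable $\|f^{(i)}\|^2\lesssim\sum_{l\ge1}e^{\tau l}\hat f_l^2$ for $i=1,2,3$. Applying this in at most
three variables, we bound $\|\partial_{k_1}\cdots\partial_{k_j}v\|^2$, $1\le j\le3$, by a multiple of
the sum of $e^{\tau|\alpha|}\hat v_\alpha^2$ over all $\alpha$ with
$\alpha_{k_1},\dots,\alpha_{k_j}\ge1$. Each $\alpha$ occurs for at most $|\alpha|^j$ tuples. Thus
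$|v|_j^2\lesssim\sum_\alpha|\alpha|^je^{\tau|\alpha|}\hat v_\alpha^2\lesssim\|v\|_{\A_\tau}^2$.

Finally, consider a cell $[\xi,\xi']=[\sin^2\vartheta,\sin^2\vartheta']$ with
$0\le\vartheta<\vartheta'=\vartheta+\pi h/2\le\pi/2$. Then
\[
\xi'-\xi=\sin(\vartheta'-\vartheta)\sin(\vartheta'+\vartheta)\le\pi h\sin\vartheta'\cos\vartheta
=\pi h\sqrt{\xi'(1-\xi)} .
\]
For $\eta$ in the interior of the cell, it follows that
\[
\frac{\eta-\xi}{\eta}\cdot\frac{\xi'-\eta}{1-\eta}
\le\frac{\xi'-\xi}{\xi'}\cdot\frac{\xi'-\xi}{1-\xi}\le\pi^2h^2 .
\]
The Legendre operator of the cell has first nonzero eigenvalue $2$, that is,
$2\int_\xi^{\xi'}|Eg|^2\le\int_\xi^{\xi'}(\eta-\xi)(\xi'-\eta)|g'|^2$. Therefore
$\|Eg\|^2\le\frac12h^2\|\gamma g'\|^2$ in one variable. By \eqref{eq:leg},
\[
\|Ep\|^2\le\sum_k\|(I-P_k)p\|^2\le\pi^2h^2\sum_\alpha|\alpha|^2\hat p_\alpha^2\le\tfrac14\|p\|^2,
\]
which gives $\|p\|\le2\|Pp\|$.
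\end{proof}

\begin{thebibliography}{99}
\bibitem{GIK} P.~Gel\ss, A.~Issagali, R.~Kornhuber, Fredholm integral equations for function
approximation and the training of neural networks, arXiv:2303.05262.
\bibitem{PV} R.~Plato, G.~Vainikko, On the regularization of projection methods for solving
ill-posed problems, Numer. Math. 57 (1990).
\bibitem{EHN} H.~W.~Engl, M.~Hanke, A.~Neubauer, \emph{Regularization of Inverse Problems}, Kluwer, 1996.
\bibitem{VH} G.~Vainikko, U.~H\"amarik, Projection methods and self-regularization in ill-posed
problems, Soviet Math. (Iz. VUZ) 29 (1985).
\bibitem{WR} H.~Wendland, C.~Rieger, Approximate interpolation with applications to selecting
smoothing parameters, Numer. Math. 101 (2005).
\bibitem{Bach} F.~Bach, On the equivalence between kernel quadrature rules and random feature
expansions, J. Mach. Learn. Res. 18 (2017).
\bibitem{MY} P.~Ming, H.~Yu, Spectral convergence of random feature method in multiple dimensions,
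arXiv:2609.03401.
\bibitem{LMX} J.~Li, T.~Mao, J.~Xu, Sharp Sobolev approximation on general domains by linearized
shallow networks with analytic activations, arXiv:2608.18520.
\bibitem{Ose} I.~V.~Oseledets, Tensor-train decomposition, SIAM J. Sci. Comput. 33 (2011).
\bibitem{DT} R.~A.~DeVore, V.~N.~Temlyakov, Some remarks on greedy algorithms,
Adv. Comput. Math. 5 (1996).
\bibitem{RCR} A.~Rudi, R.~Camoriano, L.~Rosasco, Less is more: Nystr\"om computational
regularization, Adv. Neural Inf. Process. Syst. 28 (2015).
\bibitem{LM} J.-L.~Lions, E.~Magenes, \emph{Non-Homogeneous Boundary Value Problems and
Applications I}, Springer, 1972.
\bibitem{ES} B.~Efron, C.~Stein, The jackknife estimate of variance, Ann. Statist. 9 (1981).
\end{thebibliography}
\end{document}
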